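# A short proof of the Fischer–Matoušek bound for Natarajan dimension $d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g_d(k)$ be the largest size of a subset of $\{1,\ldots,k\}^{d+1}$ that contains no Cartesian product of $d+1$ two-element sets. Fischer and Matoušek proved that for $n>d\ge1$ and $k\ge2$, some family of $k$-valued functions on $n$ points has Natarajan dimension at most $d$ and at least $c_dn^dg_d(k-1)$ members, where $c_d>0$. Their proof needs a large packing of $(d+1)$-element sets. We give a direct construction that needs no packing. For $d\ge2$ and $n\ge2d$, we also note that taking products gives the better bound $\Omega(n^dk^{3d/2})$.

## 1 Introduction

Write $[k]=\{1,2,\ldots,k\}$, and let $\mathcal F$ be a family of functions from $[n]$ to a $k$-element set. A set $A\subseteq[n]$ is *2-shattered* by $\mathcal F$ if there are two-element sets $V_x$, $x\in A$, such that every element of $\prod_{x\in A}V_x$ extends to a member of $\mathcal F$. The *Natarajan dimension* of $\mathcal F$ is the largest size of such a set [10]. For $k=2$ it is the Vapnik–Chervonenkis dimension. We denote by $N_d(n,k)$ the largest possible size of $\mathcal F$ when the dimension is at most $d$. Constants in asymptotic notation may depend on $d$.

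Sauer's lemma (see [11]) gives $N_d(n,2)=\sum_{i=0}^d\binom ni$. For general $k$, Haussler and Long [8] proved $N_d(n,k)=O(n^dk^{2d})$. Their lower bound, of order $n^dk^d$, comes from the functions that take a fixed default value at all but at most $d$ points. Hanneke, Meng, Moran and Shaeiri [7] recently showed that this example is extremal for a related parameter, the Daniely–Shalev-Shwartz dimension.

For the Natarajan dimension one can do better. The main theorem of Fischer and Matoušek [4, Proposition 2] replaces $k^d$ by the extremal number $g_d(k-1)$, which is of order $k^{3/2}$ when $d=1$. They write each edge of an extremal hypergraph on $d+1$ points of $[n]$, and put a fixed default value on the other points. To keep these copies of the hypergraph from interfering, they need a packing: $\Omega(n^d)$ sets of size $d+1$, no two sharing $d$ points. They obtain it by random choice and deletion, and then treat separately the sets inside and outside the packing. Explicit packings, such as those of Graham and Sloane [6], shorten the first step but leave the rest of the argument as it is.

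In this note we dispense with the packing. We keep the idea from [4] of taking the values from an extremal hypergraph, but return to the shape of the example in [8]. One coordinate of the edge serves as the default value, and only the other $d$ coordinates are written at particular points. These points can be *any* $d$ points of $[n]$, so the factor $n^d$ is simply a binomial coefficient. The only cost is that half of the values are reserved for use as defaults.

Section 2 contains the whole proof, which uses no outside result. Section 3 is a supplement, showing that the bound of [4] is not tight for $d\ge2$ and $n\ge2d$. We do not revisit the separate result $N_1(n,3)=3n$ of [4].

## 2 The General Bound

A *box* is a Cartesian product of $d+1$ two-element sets. Thus $g_d(k)$ is the largest size of a box-free subset of $[k]^{d+1}$. In the language of [4], such a subset is a $(d+1)$-partite hypergraph without $K_{d+1}(2,\ldots,2)$.

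**Proposition 1** *For $n>d\ge1$ and $k\ge2$,*

$$N_d(n,k)\ \ge\ 2^{-d-1}\binom nd\, g_d(k-1)\ \ge\ c_d\,n^d g_d(k-1),\qquad\text{where } c_d=2^{-d-1}d^{-d}.$$

**Lemma 2** *For $n>d\ge1$ and $m\ge1$, we have $N_d(n,2m)\ge\binom nd g_d(m)$.*

**Proof.** We use the values $\pm1,\ldots,\pm m$. Let $H\subseteq[m]^{d+1}$ be box-free, with $|H|=g_d(m)$. The family $\mathcal F$ consists of the functions

$$f_{S,h}(x)=\begin{cases}h_i&\text{if $x$ is the $i$th smallest element of $S$,}\\ -h_0&\text{if }x\notin S,\end{cases}$$

for all $d$-element sets $S\subseteq[n]$ and all $h=(h_0,\ldots,h_d)\in H$. Since $n>d$, each of them is positive at exactly $d$ points and takes exactly one negative value. The positive part determines $S$ and $h_1,\ldots,h_d$, and the negative value determines $h_0$. Hence $|\mathcal F|=\binom nd g_d(m)$.

Assume that a set $A$ of $d+1$ points is 2-shattered, with witnesses $V_x$. No member of $\mathcal F$ is positive on all of $A$, so for some $x_0\in A$ both elements of $V_{x_0}$ are negative. Let $x_1<\cdots<x_d$ be the other points of $A$. The sets $V_{x_1},\ldots,V_{x_d}$ contain only positive numbers: a negative one could be chosen together with a different element of $V_{x_0}$, and no member of $\mathcal F$ takes two negative values.

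Consequently, a function $f_{S,h}$ that takes prescribed values $v_i\in V_{x_i}$ at $x_0,\ldots,x_d$ must have $S=\{x_1,\ldots,x_d\}$ and $h=(-v_0,v_1,\ldots,v_d)$. Every choice of the $v_i$ occurs, so $H$ contains the box $(-V_{x_0})\times V_{x_1}\times\cdots\times V_{x_d}$. This is a contradiction. $\square$

**Proof of Proposition 1.** Put $m=\lfloor k/2\rfloor$, so that $k-1\le2m\le k$. The grid $[k-1]^{d+1}$ is covered by $2^{d+1}$ translates of $[m]^{d+1}$, whence $g_d(k-1)\le2^{d+1}g_d(m)$. Now apply Lemma 2 and $\binom nd\ge(n/d)^d$. $\square$

*Remark.* The statement in [4] is printed for $n\ge2$, but the condition $n>d$ is implicit in its proof and cannot be dropped. For $n\le d$ there are at most $k^d$ functions altogether. On the other hand, $g_d(k-1)/k^d\to\infty$ by the standard probabilistic bound $g_d(k)=\Omega\big(k^{d+1-(d+1)/(2^{d+1}-1)}\big)$ recalled in [4]. So Proposition 1 covers the whole range in which the theorem holds.

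## 3 A Better Bound for $d\ge2$ and $n\ge2d$

With at least $2d$ points, it pays to use the case $d=1$ of Lemma 2 on several blocks at once. The product construction below is standard; Füredi and Sali [5], for example, use it for another multivalued version of Sauer's lemma.

**Proposition 3** *For $d\ge2$, $n\ge2d$ and $k\ge2$,*

$$N_d(n,k)\ \ge\ N_1(\lfloor n/d\rfloor,k)^d\ \ge\ \big(\lfloor n/d\rfloor\, g_1(\lfloor k/2\rfloor)\big)^d\ =\ \Omega(n^dk^{3d/2}).$$

**Proof.** Take $d$ disjoint blocks of $\lfloor n/d\rfloor\ge2$ points in $[n]$, and on each block a largest $k$-valued family of dimension at most 1. Let $\mathcal F$ consist of the functions that restrict to a member of the chosen family on every block and equal 1 outside the blocks. A set 2-shattered by $\mathcal F$ has at most one point in each block and no point elsewhere. This proves the first inequality. The second follows from Lemma 2, and the last estimate from the classical result $g_1(m)=\Theta(m^{3/2})$ [9]. $\square$

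Erdős [2] proved that $g_d(k)=O(k^{d+1-2^{-d}})$. In its range, Proposition 3 therefore improves on Proposition 1 by a factor $\Omega(k^{d/2-1+2^{-d}})$, which is $\Omega(k^{1/4})$ already for $d=2$.

One can also start from three points. The number $t(k)=N_1(3,k)$ is the subject of Problem 1 in [4]. It is the largest number of triangles in a tripartite graph with classes of size $k$ and no 4-cycle between any two classes. The argument of [4] for $d=1$, with triples in place of pairs, gives

$$N_1(n,k)\ge\lfloor n/3\rfloor\,t(k-1)\qquad(n\ge3,\ k\ge2).$$

To see this, place an extremal family with values in $[k-1]$ on each of $\lfloor n/3\rfloor$ disjoint triples, extend every function by the value $k$, and take the union. If $\{x,y\}$ is 2-shattered, some function avoids $k$ at both points, so they lie in the same triple. Every function then equals $k$ at both points or at neither, which forces $k\notin V_x\cup V_y$. So the family on that triple already 2-shatters $\{x,y\}$, which is impossible.

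Coulter, Matthews and Timmons [1] proved that $t(k)\ge(1-o(1))k^{5/3}$ for infinitely many $k$ (see [3] for recent work on this problem). Together with the first inequality of Proposition 3, this gives $N_d(n,k)=\Omega(n^dk^{5d/3})$ for infinitely many $k$ and all $n\ge3d$. These constructions still fall short of the upper bound $O(n^dk^{2d})$.
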